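# A Heat Kernel Analysis of Policy Gradient for Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite games in which every player runs softmax policy gradient on its own rewards, using the two-sample leave-one-out baseline and an arbitrary constant learning rate. In every game without ties, the policies almost surely converge to a sink equilibrium, and only $\operatorname{polylog}(n)$ of the first $n$ rounds are played outside it. When noise can reverse any comparison, every sink equilibrium occurs with positive probability. Almost sure convergence to a Nash equilibrium then holds in exactly the weakly acyclic games.

## 1 Introduction

A single agent running softmax policy gradient finds an optimal policy with any constant learning rate (Mei et al., 2024; Robertson et al., 2025). We ask what happens when several agents learn in this way at once, each seeing only its own rewards. Existing global convergence proofs need special structure, such as a potential function, together with exact gradients or small steps.

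There is a natural candidate answer. Papadimitriou and Piliouras (2019) proposed that the long-run outcomes of learning in a game are its *sink equilibria*, the terminal components of the graph of profitable deviations. For the replicator dynamic, the conjectured one-to-one correspondence between attractors and sinks is false (Biggar and Papadimitriou, 2025). This leaves open whether any standard learning algorithm has precisely the sinks as its outcomes. We prove that policy gradient with a two-sample baseline does.

**Basic notation.** Standard basis vectors are written $e_b$, and $L_t=1+\log t$. The symbols $c,C$ denote positive constants that may change from line to line. They depend only on the game, the learning rate and the score $\psi$ defined below. A *dyadic* integer is a power of two.

**Game notation.** There are $N\ge2$ players. Player $i$ has $k_i\ge2$ actions, and $k=\sum_ik_i$. Each play of a profile $a=(a_1,\dots,a_N)$ produces a fresh reward vector with law $\nu_a$. The mean reward of player $i$ is $u_i(a)$.

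Players compare two rewards using a score $\psi(y,y')=-\psi(y',y)$ with values in $\{-B,\dots,B\}$. The two main examples are:

- **(a)** $\psi(y,y')=y-y'$ with bounded integer rewards. Rescaling covers any finite set of rational rewards. Other bounded rewards can be randomly rounded without changing their means.
- **(b)** $\psi(y,y')=\operatorname{sign}(y-y')$ with arbitrary rewards.

Profiles $a,a'$ are *neighbours* if they differ in the action of exactly one player $i$. The *response graph* has an arc $a\to a'$ if $\mathbb E[\psi(Y_i',Y_i)]>0$, where $Y\sim\nu_a$ and $Y'\sim\nu_{a'}$ are independent. In case (a) this means $u_i(a')>u_i(a)$. It means the same in case (b) for deterministic, Bernoulli or Gaussian rewards. We assume throughout that there are **no ties**: the expectation is nonzero for all neighbours.

A *sink* is a strongly connected component of the response graph with no outgoing arc. A sink with one profile is a strict Nash equilibrium. The game is *weakly acyclic* if every profile has a directed path to such an equilibrium, or equivalently if every sink is a singleton. We identify profiles with deterministic joint policies. The *skeleton* of a sink consists of its profiles and the line segments between those that are neighbours.

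> **Algorithm 1** (independent policy gradient)
>
> **input:** learning rate $\eta>0$
>
> set $\theta_{1,i}=0\in\mathbb R^{k_i}$ for every player $i$
>
> **for** $t=1,2,\dots$
>
> 1. player $i$ forms the policy $\pi_{t,i,b}\propto\exp(\theta_{t,i,b})$
> 2. player $i$ independently samples two actions $A_{t,i},A'_{t,i}\sim\pi_{t,i}$
> 3. the profiles $A_t,A_t'$ are played and player $i$ observes its rewards $Y_{t,i},Y'_{t,i}$
> 4. $\theta_{t+1,i}=\theta_{t,i}+\eta\,\psi(Y_{t,i},Y'_{t,i})\,(e_{A_{t,i}}-e_{A'_{t,i}})$

**Contribution.** For every game without ties and every $\eta>0$, we show that Algorithm 1 almost surely selects a sink (Theorem 9). The policies approach its skeleton, all of its profiles are limit points, and play leaves it only polylogarithmically often. In particular, the policies converge to a strict Nash equilibrium in every weakly acyclic game, and this class cannot be enlarged when the rewards are noisy (Corollary 10). Randomness is essential: exact gradient flow fails on an open set of initialisations in a weakly acyclic game (Proposition 14).

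**Related work.** For Markov potential games, Leonardos et al. (2022) analyse projected policy gradient with small steps. Zhang et al. (2022) analyse softmax policies with exact gradients, assuming isolated stationary points. Héliou et al. (2017) prove convergence of exponential weights with bandit feedback in generic potential games, using decreasing steps and explicit exploration.

Weak acyclicity goes back to Young (1993). Marden et al. (2009) design payoff-based rules for these games that eventually play an equilibrium with any prescribed probability below one, provided experimentation is sufficiently rare.

Sinks were introduced by Goemans et al. (2005). Random better-response dynamics end in a sink by construction, but they need players who take turns and know which deviations are profitable. Biggar and Shames (2023) relate sinks to the replicator dynamic. Hakim et al. (2024) study the distribution over sinks produced by a noisy replicator dynamic driven by expected payoffs. Cauvin et al. (2025) show that noise pushes continuous-time regularised learning towards pure strategies.

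Volume preservation is a known tool for regularised learning in games (Flokas et al., 2020). Our heat kernel and entropy arguments follow the method of Nash (1958), with the former adapted to non-reversible chains as by Diaconis and Saloff-Coste (1996). Lemmas 1 and 4 adapt the control of the logits by Lattimore (2026, Lemmas 1 and 2). All the estimates we need are proved below.

## 2 Policy gradient with two samples

Drop the indices for a moment. The REINFORCE estimate of a player's gradient is $Y(e_A-\pi)$. Given two independent plays, each reward can serve as the baseline for the other. This gives the unbiased leave-one-out estimate (Kool et al., 2019)
$$
\tfrac12(Y-Y')(e_A-\pi)+\tfrac12(Y'-Y)(e_{A'}-\pi)=\tfrac12(Y-Y')(e_A-e_{A'}).
$$
Hence case (a) of Algorithm 1 is stochastic gradient ascent on each player's own expected reward. Case (b) arises when the two advantages are divided by their standard deviation, as in GRPO with groups of size two (Shao et al., 2024).

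**Elementary properties.** The joint logits $(\theta_t)$ form a time-homogeneous Markov chain. Let $P$ be its transition kernel.

**Lemma 1 (conservation).** *The chain stays in $\mathcal X=\{x\in\eta\mathbb Z^k:\sum_bx_{i,b}=0\text{ for all }i\}$.*

*Proof.* Each player's increment is an integer multiple of $\eta(e_b-e_{b'})$ for some $b,b'$. ∎

For $x\in\mathcal X$ and profiles $a,a'$, define
$$
Z_i(x)=\sum_b e^{x_{i,b}},\qquad m(x)=\prod_i Z_i(x)^2,\qquad w_{aa'}(x)=\prod_i e^{x_{i,a_i}+x_{i,a_i'}}.
$$
Conservation gives $Z_i\ge1$. In state $x$, the ordered pair $(a,a')$ is sampled with probability $w_{aa'}(x)/m(x)$. The analysis rests on the following identity, which holds for all games and learning rates.

**Lemma 2 (invariance).** *$\sum_xm(x)P(x,y)=m(y)$ for all $y\in\mathcal X$.*

*Proof.* Given the sampled pair $(a,a')$, the increment $v$ has a law $Q_{aa'}$ that does not depend on the state. Its $i$th block is a multiple of $e_{a_i}-e_{a_i'}$, so $w_{aa'}(y-v)=w_{aa'}(y)$. Therefore
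$$
\sum_xm(x)P(x,y)=\sum_{a,a'}\sum_v w_{aa'}(y-v)Q_{aa'}(v)=\sum_{a,a'}w_{aa'}(y)=m(y).\qquad∎
$$

It follows that $P^*(y,x)=m(x)P(x,y)/m(y)$ is also a Markov kernel with invariant measure $m$. For finitely supported $f$, let
$$
\|f\|_p^p=\sum_xm(x)|f(x)|^p,\qquad \mathcal E(f)=\sum_{x,y}m(x)P(x,y)\,(f(x)-f(y))^2.
$$
Replacing $P$ by $P^*$ does not change $\mathcal E$.

**Lemma 3 (dissipation).** *For $Q\in\{P,P^*\}$, we have $\sum_ym(y)\operatorname{Var}_{Q(y,\cdot)}(f)\ge c\,\mathcal E(f)$.*

*Proof.* The chain does not move when the two sampled profiles agree. Hence $P^*(y,y)=P(y,y)\ge\prod_i k_i^{-1}$. Moreover,
$$
\operatorname{Var}_{Q(y,\cdot)}(f)=\tfrac12\sum_{x,x'}Q(y,x)Q(y,x')(f(x)-f(x'))^2\ge Q(y,y)\sum_xQ(y,x)(f(x)-f(y))^2.
$$
Multiply by $m(y)$ and sum. ∎

A low logit falls slowly because its action is rarely sampled.

**Lemma 4.** *If the chain starts from a fixed state at time $t_0\le T$, then*
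$$
\mathbb E\Big[\max_{t_0\le t\le T}e^{-\theta_{t,i,b}}\Big]\le e^{-\theta_{t_0,i,b}}+C\sum_{t=t_0}^{T-1}\mathbb E\Big[\frac1{Z_i(\theta_t)}\Big].
$$

*Proof.* The logit changes only if player $i$ samples $b$, which has conditional probability at most $2e^{\theta_{t,i,b}}/Z_i(\theta_t)$. In that case $e^{-\theta_{t,i,b}}$ increases by at most $e^{B\eta}e^{-\theta_{t,i,b}}$. Bound the maximum by the initial value plus the sum of the positive increments. ∎

## 3 Bounds on the logits

At a typical time $t$, we will show that each player has one dominant action and that its other logits are close to $-\log(t)/k_i$. Accordingly, define
$$
z_{t,i,b}=\theta_{t,i,b}+\frac{\log t}{k_i},\qquad\text{so that}\qquad\sum_bz_{t,i,b}=\log t. \tag{1}
$$
To prove that every sink can occur, we need to allow starting states other than zero.

**Definition 5.** A start from a fixed state $\theta_{t_0}\in\mathcal X$ at time $t_0\ge1$ is *regular* if there is a profile $a$ such that $|z_{t_0,i,b}|\le B\eta$ for all $i$ and $b\ne a_i$.

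Algorithm 1 has a regular start with $t_0=1$. In this section and the next the start is regular, and **no constant depends on $t_0$**. Let $D=\sum_i2(1-1/k_i)$. By (1), a regular start satisfies
$$
m(\theta_{t_0})\ge c\,t_0^D\qquad\text{and}\qquad e^{-\theta_{t_0,i,b}}\le C\,t_0^{1/k_i}\quad\text{for all }i,b. \tag{2}
$$

The geometry of the chain enters through two inequalities, proved in Appendix B.

**Lemma 6.** *For all finitely supported $f$, all $s>0$ and every player $i$,*

- *(a)* $\|f\|_2^2\le Cs\,\mathcal E(f)+Cs^{-D}\|f\|_1^2$;
- *(b)* $\sum_xm(x)f(x)^2/Z_i(x)\le Cs\,\mathcal E(f)+Cs^{1-k_i}\|f\|_2^2$.

The first inequality forces the chain to spread out.

**Proposition 7.** *$\mathbb P(\theta_t=x)\le C\,m(x)\,t^{-D}$ for all $t\ge t_0$ and $x\in\mathcal X$.*

*Proof.* Fix any state $x_0$. Let $f_n=P^n(x_0,\cdot)/m$ and $V_n=\|f_n\|_2^2$. Then $f_{n+1}=P^*f_n$, $\|f_n\|_1=1$ and $V_0\le1$. By invariance and Lemma 3,
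$$
V_n-V_{n+1}=\sum_ym(y)\operatorname{Var}_{P^*(y,\cdot)}(f_n)\ge c\,\mathcal E(f_n).
$$
In Lemma 6(a), choose $s$ so that the last term equals $V_n/2$. This gives $\mathcal E(f_n)\ge cV_n^{1+1/D}$. Convexity of $V\mapsto V^{-1/D}$ then yields $V_{n+1}^{-1/D}\ge V_n^{-1/D}+c$, so $V_n\le C(1+n)^{-D}$.

The same bound holds with $P$ and $P^*$ exchanged. Split $n=n_1+n_2$ as evenly as possible. By Cauchy–Schwarz,
$$
\frac{P^n(x_0,x)}{m(x)}=\sum_ym(y)\,\frac{P^{n_1}(x_0,y)}{m(y)}\,\frac{(P^*)^{n_2}(x,y)}{m(y)}\le C(1+n)^{-D}.
$$
The left side also equals $(P^*)^n(x,x_0)/m(x_0)$, which is at most $1/m(x_0)$. Take $x_0=\theta_{t_0}$ and $n=t-t_0$. Use the first bound when $t\ge2t_0$, and otherwise use the second with (2). ∎

Proposition 7 concerns the joint law, so it does not rule out one player spreading too quickly while another stays mixed. An entropy argument controls the players separately. Define
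$$
M_T=\sum_{i,b}T^{-1/k_i}\,\mathbb E\Big[\max_{t_0\le t\le T}e^{-\theta_{t,i,b}}\Big].
$$

**Proposition 8.** *$M_T\le CL_T$ for all $T\ge t_0$, and $M_T\le C$ for infinitely many $T$.*

*Proof.* Let $f_t(x)=\mathbb P(\theta_t=x)/m(x)$ and $H_t=-\sum_xm(x)f_t(x)\log f_t(x)$. This is the Shannon entropy of $\theta_t$ plus $\mathbb E[\log m(\theta_t)]$, so $H_t\ge0$.

We first show that $H_T\le CL_T$. The support of $\theta_T$ has at most $(2BT+1)^k$ points, which bounds the Shannon entropy. Lemma 4, (2) and $Z_i\ge1$ give $\mathbb E[e^{-\theta_{T,i,b}}]\le CT$. By conservation,
$$
\log Z_i(x)\le\log k_i+(k_i-1)\log\sum_be^{-x_{i,b}}.
$$
Jensen's inequality now gives $\mathbb E[\log m(\theta_T)]\le CL_T$.

Next, $f_{t+1}=P^*f_t$. By invariance, Proposition 15 and Lemma 3,
$$
H_{t+1}-H_t=\sum_ym(y)\operatorname{Ent}_{P^*(y,\cdot)}(f_t)\ge c\,\mathcal E(\sqrt{f_t}).
$$
Writing $J_t=\mathcal E(\sqrt{f_t})+1/t$, we conclude that
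$$
\sum_{t=t_0}^{T-1}J_t\le CL_T. \tag{3}
$$
Lemma 6(b) with $f=\sqrt{f_t}$ and $s=t^{1/k_i}$ gives $\mathbb E[1/Z_i(\theta_t)]\le Ct^{1/k_i}J_t$. Substituting into Lemma 4 and using (2),
$$
M_T\le C+C\sum_{t=t_0}^{T-1}(t/T)^{1/k}J_t. \tag{4}
$$
The first claim follows from (3). For the second, sum (4) over dyadic $T\in[t_0,2^n]$. The coefficient of each $J_t$ is a bounded geometric series, so the total is at most $C(n+1)$. The number of terms is asymptotic to $n$, which proves the claim. ∎

## 4 Convergence

**Theorem 9.** *Run Algorithm 1 with any $\eta>0$ in a game without ties. Almost surely there is a sink $\mathcal S$ such that:*

- *(a) the profiles that are limit points of $(\pi_t)$ are exactly those in $\mathcal S$;*
- *(b) every limit point of $(\pi_t)$ lies in the skeleton of $\mathcal S$;*
- *(c) the number of rounds $t\le n$ with $A_t\notin\mathcal S$ or $A_t'\notin\mathcal S$ is $O(\log(n)^C)$.*

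*Suppose in addition that the noise is two-sided, meaning that $\psi(Y_i,Y_i')$ takes both signs with positive probability for every pair of neighbours differing in player $i$. Then every sink equals $\mathcal S$ with positive probability.*

The noise is two-sided for Bernoulli rewards with means in $(0,1)$, and for nondegenerate Gaussian rewards with the sign score.

**Corollary 10.** *In a weakly acyclic game without ties, $\pi_t$ converges almost surely to a strict Nash equilibrium. In any other game without ties and with two-sided noise, $\pi_t$ fails to converge with positive probability.*

*Proof.* By (a) and (b), the policies converge if and only if $\mathcal S$ is a singleton. ∎

Weakly acyclic games include ordinal potential games (Monderer and Shapley, 1996) and supermodular games (Friedman and Mezzetti, 2001).

The proof of the theorem has two parts. First, the players eventually change their dominant actions one at a time, and only along arcs. Second, they keep returning to states from which any directed path can be followed with probability bounded away from zero.

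We need some terminology.

- The *gap* of action $b$ of player $i$ is $\max_{b'}\theta_{t,i,b'}-\theta_{t,i,b}$.
- The *leader* is the profile of actions with the largest logits, with equal logits resolved by a fixed rule. A round is *exploratory* if either sampled profile differs from the leader.
- A *contender* is an action with gap at most $\log(t)/8$. Let $\mathcal K_t$ be the set of profiles made of contenders.
- A *duel* on the arc $a\to a'$ is a round with $\{A_t,A_t'\}=\{a,a'\}$. Only the deviating player $i$ updates, by $\eta\xi(e_{a_i'}-e_{a_i})$. We call $\xi$ the *outcome*.

The successive outcomes on an arc can be read from an i.i.d. sequence drawn in advance. They are bounded integers with positive mean.

**Lemma 11.** *There is a constant $C_0$ with the following property. For each $s\ge t_0$, with probability at least $1-C/L_s$, the following hold for all $t\ge s$:*

- *(a) $|\mathcal K_t|\le2$, and if $|\mathcal K_t|=2$ then $A_t,A_t'\in\mathcal K_t$;*
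- *(b) at most $L_t^{C_0}$ of the rounds $s,\dots,t$ are exploratory;*
- *(c) for every arc and every $t'\ge t$, the outcomes on that arc in rounds $t,\dots,t'$ sum to at least $-\log(t)/(64\eta)$.*

*Proof.* Let $G_t$ be the set of states whose shifted logits (1) at time $t$ are all at least $-3\log L_t$. For dyadic $T\ge s$, Proposition 8 and Markov's inequality give
$$
\mathbb P\big(\theta_t\notin G_t\text{ for some }t\in(T/2,T]\text{ with }t\ge s\big)\le CM_T/L_T^3\le C/L_T^2.
$$
Summing over $T$, we have $\theta_t\in G_t$ for all $t\ge s$, except with probability $C/L_s$. Conservation also gives $|G_t|\le CL_t^k$.

Let $z$ be the shifted version of a state $x\in G_t$. By Proposition 7,
$$
\mathbb P(\theta_t=x,\ A_t=a,\ A_t'=a')\le Ct^{-D}w_{aa'}(x)=C\prod_i\frac{\exp(z_{i,a_i}+z_{i,a_i'})}{t^2}. \tag{5}
$$
Order one player's shifted logits as $z_{(1)}\ge z_{(2)}\ge\cdots$, and let $\Sigma_j=z_{(1)}+\dots+z_{(j)}$. By (1) and the definition of $G_t$, every $\Sigma_j$ is at most $\log t+3k\log L_t$. This gives the following bounds on that player's factor in (5), up to a factor $L_t^{6k}$.

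| Situation of player $i$ | Bound on $z_{i,a_i}+z_{i,a_i'}$ | Factor |
|---|---|---|
| any | $2\Sigma_1$ | $1$ |
| samples a non-leading action | $\Sigma_2$ | $t^{-1}$ |
| at least two contenders | $2z_{(1)}\le\Sigma_2+\frac18\log t$ | $t^{-7/8}$ |
| at least three contenders | $2z_{(1)}\le\frac23\Sigma_3+\frac16\log t$ | $t^{-7/6}$ |
| two contenders and samples a non-contender | $z_{(1)}+z_{(3)}\le\frac23\Sigma_3+\frac1{24}\log t$ | $t^{-31/24}$ |

If (a) fails in round $t$, then either some player is in row four or five, or one player is in row three and another is in row two or three. Summing (5) over $G_t$ and the sampled profiles,
$$
\mathbb P(\theta_t\in G_t\text{ and (a) fails in round }t)\le CL_t^Ct^{-7/6}.
$$
The sum over $t\ge s$ is at most $C/L_s$.

By row two, the expected number of exploratory rounds $t\in[s,T]$ with $\theta_t\in G_t$ is at most $CL_T^{C_1}$ for some constant $C_1$. Let $C_0=C_1+2$. By Markov's inequality, this number exceeds $(L_T/2)^{C_0}$ with probability at most $C/L_T^2$. A union bound over dyadic $T\ge s$ proves (b), because $L_t\ge L_T/2$ on $(T/2,T]$.

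For (c), index the outcomes on each arc starting from round $s$. If (b) holds and $t\in(T/2,T]$, then at most $L_T^{C_0}$ outcomes have been used before round $t$. For a fixed starting index, Proposition 16(a) shows that some subsequent partial sum falls below $-\log(T/2)/(64\eta)$ with probability at most $CT^{-c}$. A union bound over the starting index, the arc and dyadic $T\ge s$ costs at most $C/L_s$. ∎

For the second part, define the cone
$$
\mathcal C_a=\{x\in\mathcal X:x_{i,a_i}\ge x_{i,b}\text{ for all }i,b\}.
$$
A state $x\in\mathcal C_a$ is *$R$-balanced at $a$* if the differences $x_{i,a_i}-x_{i,b}$, over all players $i$ and all $b\ne a_i$, lie in one interval of length $R$. In such a state all unilateral deviations are tried at comparable rates. Call $a$ *recurrent* on a sample path if, for some $R$, the chain is $R$-balanced at $a$ infinitely often.

**Lemma 12.** *Almost surely some profile is recurrent.*

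*Proof.* Fix $r\ge1$ and a time $T$ with $M_T\le C$. By Markov's inequality, all $z_{T,i,b}$ are at least $-r$, except with probability $Ce^{-r}$. For $x\in\mathcal C_a$ with shifted version $z$, Proposition 7 and (1) give
$$
\mathbb P(\theta_T=x)\le C\prod_i\frac{e^{2z_{i,a_i}}}{T^2}=C\exp\Big(-2\sum_i\sum_{b\ne a_i}z_{i,b}\Big).
$$
The coordinates in the last sum determine $x$, and each lies on a grid of spacing $\eta$. Summing geometric series, the probability that all of them are at least $-r$ and one exceeds $(k+1)r$ is at most $Ce^{-2r}$.

Outside these two events, (1) shows that the gap of every non-leading action is within $k(k+1)r$ of $\log T$. So $\theta_T$ is $2k(k+1)r$-balanced with probability at least $1-Ce^{-r}$. By Proposition 8 this holds for infinitely many $T$. By the reverse Fatou lemma, such states occur infinitely often with at least the same probability. There are finitely many profiles, so letting $r\to\infty$ completes the proof. ∎

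**Lemma 13.** *For every $R$ there is a $\rho>0$ with the following property. If $a\to a'$ is an arc, then from any state that is $R$-balanced at $a$, the chain reaches a state that is $(R+2B\eta)$-balanced at $a'$ with probability at least $\rho$.*

The proof is in Appendix C. Reversing a large gap takes many duels, but they become exponentially more frequent as the gap closes. The total risk of interruption by another deviation therefore stays bounded.

*Proof of Theorem 9.* Let $\Omega_s$ be the event in Lemma 11. Almost surely $\Omega_s$ holds for arbitrarily large $s$. We therefore work on $\Omega_s$, with $s$ larger than a suitable constant. Call round $t$ *settled* if every non-leading action has gap greater than $\log(t)/16$.

**Step 1: Settled leaders follow arcs.** A gap changes by at most $2B\eta$ in a round, so adjacent settled rounds have the same leader.

Suppose that $t>s$ is unsettled. By Lemma 11(a), $\mathcal K_t$ consists of two neighbours, and all their actions have gap at most $\log(t)/16$. These actions are also contenders in rounds $t-1$ and $t+1$. Applying Lemma 11(a) again gives $\mathcal K_{t-1}=\mathcal K_t=\mathcal K_{t+1}$.

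Now consider a *run*: a settled round $r\ge s$, followed by a maximal nonempty sequence of unsettled rounds, and then the next settled round if there is one. Throughout the run, $\mathcal K_t=\{a,a'\}$ for a fixed arc $a\to a'$. All sampled profiles belong to this pair, so the logits change only through duels on this arc.

If the leader in round $r$ is $a'$, then by Lemma 11(c) the deviating player satisfies
$$
\theta_{t,i,a_i'}-\theta_{t,i,a_i}>\frac{\log r}{16}-2\eta\,\frac{\log r}{64\eta}=\frac{\log r}{32} \tag{6}
$$
throughout the run, and the leader remains $a'$. If the leader in round $r$ is $a$, then the next settled leader is $a$ or $a'$. Hence the leaders in settled rounds form a directed walk in the response graph, with repetitions allowed.

**Step 2: The walk fills a sink.** For a Markov chain, Lévy's zero-one law has the following consequence. If a set $U'$ is reached with probability at least $\rho>0$ from every state of $U$, then almost surely infinitely many visits to $U$ imply infinitely many visits to $U'$. Apply this with Lemma 13 for each integer $R$ and each arc. Together with Lemma 12, it shows that the set of recurrent profiles is almost surely nonempty and closed under outgoing arcs.

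For fixed $R$, every sufficiently late $R$-balanced round is settled. Otherwise all gaps would be at most $\log(t)/16+R\le\log(t)/8$, giving $|\mathcal K_t|\ge4$ and contradicting Lemma 11(a). So the walk from Step 1 is infinite and visits every recurrent profile infinitely often.

An infinite walk in a finite directed graph eventually stays in one strongly connected component $\mathcal S$. This component contains the recurrent profiles. As they form a nonempty set closed under outgoing arcs, they make up all of $\mathcal S$, and $\mathcal S$ is a sink.

**Step 3: Limit points and play.** In a settled round, $\pi_t$ is within $Ct^{-1/16}$ of the leader. Hence every profile in $\mathcal S$ is a limit point.

Consider a late run on an arc $a\to a'$, starting in round $r$ with leader in $\mathcal S$. Non-contenders have total probability at most $Ct^{-1/8}$. If the initial leader is $a$, then both profiles are in $\mathcal S$, and $\pi_t$ is within $Ct^{-1/8}$ of the segment joining them. If it is $a'$, then (6) keeps $\pi_t$ within $Cr^{-1/32}$ of $a'$. This proves (a) and (b).

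In both cases the leader stays in $\mathcal S$. Thus every sufficiently late round with a play outside $\mathcal S$ is exploratory, and Lemma 11(b) gives (c).

**Step 4: Every sink occurs.** Assume two-sided noise. Fix a sink $\mathcal S_0$, a profile $a\in\mathcal S_0$ and a large $t_0$. A duel that $a$ wins against the deviation of player $i$ to $b$ lowers $\theta_{i,b}$ by an amount in $[\eta,B\eta]$. It changes no other logit except $\theta_{i,a_i}$. A finite sequence of such duels therefore takes the chain, with positive probability, from zero to a state $x$ satisfying
$$
|x_{i,b}+\log(t_0)/k_i|\le B\eta\qquad\text{for all }i\text{ and }b\ne a_i.
$$
Restart the chain from $x$ and label the starting time $t_0$. By time-homogeneity, the relabelling does not affect the law of the set of limit points. This start is regular, and round $t_0$ is settled with leader $a$.

The constants in Lemma 11 do not depend on $t_0$, so $\mathbb P(\Omega_{t_0})\ge1/2$ when $t_0$ is large. On that event the walk in Step 1 starts in $\mathcal S_0$ and cannot leave it. Hence $\mathcal S=\mathcal S_0$. ∎

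## 5 Failure of exact gradients

A common way to analyse policy gradient is to compare it with the flow $\dot\theta_i=\nabla_{\theta_i}u_i(\pi)$. Corollary 10 is false for this flow.

**Construction.** Take three players with actions $\pm1$ and deterministic rewards
$$
u_1(a)=a_1(a_2+1-a_3),\qquad u_2(a)=-a_1a_2,\qquad u_3(a)=a_3(1-2a_1).
$$
There are no ties. When $a_3=1$, the first two players play matching pennies. Profitable deviations lead to $a_1=1$, after which player 3 prefers $-1$. When $a_3=-1$, profitable deviations lead to the strict equilibrium $(1,-1,-1)$. This is therefore the only sink, and Algorithm 1 converges to it almost surely.

**Proposition 14.** *In this game there is a nonempty open set of initial logits from which the exact gradient flow never gives action $1$ of player 1 probability more than $5/8$.*

*Proof.* Let $\zeta_i=\theta_{i,1}-\theta_{i,-1}$, so that the mean action is $\mu_i=\tanh(\zeta_i/2)$. Set $y_i=\int_0^{\zeta_i}\cosh(s/2)^2\,ds$ and $\varepsilon=1-\mu_3$. Then $\mu_i=\phi(y_i)$ for an odd, strictly increasing function $\phi$, and the flow becomes
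$$
\dot y_1=\mu_2+\varepsilon,\qquad\dot y_2=-\mu_1,\qquad\dot y_3=1-2\mu_1.
$$
The energy $F=\int_0^{y_1}\phi+\int_0^{y_2}\phi$ satisfies $\dot F=\varepsilon\mu_1=-\varepsilon\dot y_2$.

Choose $h>0$ so that $F\le2h$ implies $\mu_1\le1/4$ and $|y_2|\le1$. Start with $F<h$ and $\varepsilon<h/3$. While $F\le2h$, we have $\dot y_3>0$, so $\varepsilon$ decreases. Integration by parts then gives $F(t)-F(0)\le3\varepsilon(0)<h$. Thus $F$ never reaches $2h$, and $\mu_1\le1/4$ for all time. ∎

## 6 Discussion

**Two samples vs one sample.** Lemma 2 holds because the update preserves the sum of the two sampled logits. Its proof does not apply to one-sample REINFORCE or to larger groups, and we do not prove Theorem 9 for those algorithms.

**Integer scores.** Integer scores keep the chain on a lattice, which is what makes a pointwise heat kernel bound useful. Real rewards are covered through rounding or the sign score. Unrounded real differences need another argument.

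**Ties.** We use the absence of ties to give every duel a nonzero drift. Some such condition is needed, since with constant rewards the policies remain uniform forever.

**Rates.** The bound in Theorem 9(c) is asymptotic along each sample path. We have not bounded the time until the final sink is selected, nor determined the probability of each sink.

## A Technical inequalities

Both results in this appendix are standard. For a nonnegative random variable $g$, write $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb E[g]\log\mathbb E[g]$.

**Proposition 15.** *If $g\ge0$ is bounded, then $\operatorname{Ent}(g)\ge\operatorname{Var}(\sqrt g)$.*

*Proof.* By homogeneity, assume $\mathbb E[g]=1$. Since $g\log g\ge2(g-\sqrt g)$,
$$
\operatorname{Ent}(g)\ge2(1-\mathbb E\sqrt g)\ge1-(\mathbb E\sqrt g)^2.\qquad∎
$$

**Proposition 16.** *Let $(S_n)$ be a random walk from zero whose steps are i.i.d. bounded integers with positive mean. With constants depending on the step distribution:*

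- *(a) $\mathbb P(\inf_nS_n\le-h)\le e^{-ch}$ for all $h\ge0$;*
- *(b) $\mathbb P(S_n\ge0\text{ for all }n)>0$;*
- *(c) the expected number of visits to any integer is at most $C$.*

*Proof.* Choose $c>0$ such that $\gamma=\mathbb E[e^{-cS_1}]<1$. Part (a) is the maximal inequality for the supermartingale $e^{-cS_n}$. For (b), require a positive first step and then apply (a) with $h=1$. For (c), the strong Markov property bounds the expected number of visits by $\sum_n\mathbb P(S_n=0)\le\sum_n\gamma^n$. ∎

## B Proof of Lemma 6

The cones $\mathcal C_a$ cover $\mathcal X$, so it suffices to bound each left side with the sum restricted to one cone. On $\mathcal C_a$, the function $m$ is within a constant factor of $w_{aa}$, and $Z_i$ is within a constant factor of $e^{x_{i,a_i}}$.

Call $U\subseteq\mathcal C_a$ *upward* if it is closed under adding $\eta(e_{j,a_j}-e_{j,b})$ for all players $j$ and all $b\ne a_j$. The cone itself is upward.

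**One direction.** Fix $i$ and $b\ne a_i$, and let $a'$ be the neighbour of $a$ in which player $i$ plays $b$. Since there are no ties, the outcome of a duel between $a$ and $a'$ has some absolute value $\sigma\in\{1,\dots,B\}$ with positive probability. Let $v=\eta\sigma(e_{i,a_i}-e_{i,b})$. As $w_{aa'}(x+v)=w_{aa'}(x)$,
$$
m(x)P(x,x+v)+m(x+v)P(x+v,x)\ge c\,w_{aa'}(x).
$$
Consequently,
$$
\sum_xw_{aa'}(x)\,(f(x+v)-f(x))^2\le C\,\mathcal E(f). \tag{7}
$$

Let $w(x)$ be either $w_{aa}(x)$ or $w_{aa}(x)e^{-x_{i,a_i}}$. The ratio $w/w_{aa'}$ is $e^{x_{i,a_i}-x_{i,b}}$ in the first case and $e^{-x_{i,b}}$ in the second. Hence, if $U$ is upward, so is
$$
U'=\{x\in U:w(x)\ge s\,w_{aa'}(x)\}.
$$
We claim that
$$
\sum_{x\in U}w(x)f(x)^2\le C\sum_{x\in U'}w(x)f(x)^2+Cs\,\mathcal E(f). \tag{8}
$$

Consider a line $\Lambda=x_0+\mathbb Zv$ that meets $U\setminus U'$. Along it, $w_{aa'}$ is constant, while each step multiplies $w$ by a fixed $q\in[e^\eta,e^{2B\eta}]$. Let $y$ be the unique point of $\Lambda$ with $s\le w(y)/w_{aa'}(y)<qs$. Then $y\in U'$, and each $x\in\Lambda\cap(U\setminus U')$ equals $y-rv$ for a distinct $r\ge1$. All points of $\Lambda$ between $x$ and $y$ belong to $U$. By Cauchy–Schwarz,
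$$
w(x)f(x)^2\le2q^{-r}w(y)f(y)^2+2rq^{1-r}s\sum_{x'\in\Lambda\cap U}w_{aa'}(x')\,(f(x'+v)-f(x'))^2.
$$
Sum over $r$ and then over lines. Together with (7), this proves (8).

**Part (a).** Start with $U=\mathcal C_a$ and $w=w_{aa}$, and apply (8) successively for every pair $(i,b)$ with $b\ne a_i$. In the final set $U_*$, all differences $x_{i,a_i}-x_{i,b}$ are at least $\log s$. Conservation gives $x_{i,a_i}\ge(1-1/k_i)\log s$, so $m\ge s^D$ on $U_*$. Therefore
$$
\sum_{x\in U_*}w(x)f(x)^2\le s^{-D}\sum_x\big(m(x)f(x)\big)^2\le s^{-D}\|f\|_1^2.
$$

**Part (b).** Start with $U=\mathcal C_a$ and $w=w_{aa}e^{-x_{i,a_i}}$, and apply (8) for every $b\ne a_i$ of the given player $i$. In the final set, $x_{i,b}\le-\log s$ for all such $b$. Conservation gives $x_{i,a_i}\ge(k_i-1)\log s$. Hence $w\le s^{1-k_i}m$ on that set, and the remaining sum is at most $s^{1-k_i}\|f\|_2^2$. ∎

## C Proof of Lemma 13

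Constants in this proof may depend on $R$. Let $x$ be the initial state and $i$ the deviating player. Set
$$
d=x_{i,a_i}-x_{i,a_i'}\ge0,\qquad\bar x=\tfrac12(x_{i,a_i}+x_{i,a_i'}).
$$
Call a round an *interruption* if a sampled profile lies outside $\{a,a'\}$. Before the first interruption, only two logits change. They have the form $\theta_{i,a_i}=\bar x-y$ and $\theta_{i,a_i'}=\bar x+y$, where $y$ starts at $-d/2$ and changes by $\eta\xi$ in each duel.

Suppose that $|y|\le d/2$. By balance, the remaining logits of player $i$ are at most $\bar x-d/2+R$. Every action $b\ne a_j$ of another player $j$ has gap at least $d-R$. Hence $e^{\bar x+|y|}\le Z_i\le Ce^{\bar x+|y|}$, and each other player $j$ samples $a_j$ with probability at least $1/k_j$. The probabilities $\alpha(y)$ of a duel on $a\to a'$ and $\beta(y)$ of an interruption therefore satisfy
$$
\alpha(y)\ge ce^{-2|y|},\qquad\beta(y)\le Ce^{-d/2-|y|}+Ce^{-d}\le Ce^{-d/2-|y|}.
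$$
All other rounds leave the state unchanged. So the next duel precedes the next interruption with probability
$$
\frac{\alpha(y)}{\alpha(y)+\beta(y)}\ge\exp\big(-Ce^{|y|-d/2}\big),
$$
and its outcome is independent of this event.

Let $y_n=-d/2+\eta S_n$, where $S_n$ is the sum of the first $n$ outcomes. Let $\tau=\min\{n:y_n\ge d/2\}$, which is almost surely finite. Let $E$ be the event that $S_n\ge0$ for all $n$. By Proposition 16(b), $p=\mathbb P(E)>0$, and $p$ does not depend on $d$. By Proposition 16(c),
$$
\mathbb E\Big[\mathbf 1_E\sum_{n<\tau}e^{|y_n|-d/2}\Big]\le C\sum_{\substack{y\in-d/2+\eta\mathbb Z\\|y|\le d/2}}e^{|y|-d/2}\le C.
$$
By Jensen's inequality conditioned on $E$, the probability of completing $\tau$ duels without interruption is at least
$$
\mathbb E\Big[\mathbf 1_E\exp\Big(-C\sum_{n<\tau}e^{|y_n|-d/2}\Big)\Big]\ge p\,e^{-C/p}.
$$

At that moment $y_\tau\in[d/2,d/2+B\eta]$, so the state lies in $\mathcal C_{a'}$. The gap of $a_i$ lies in $[d,d+2B\eta]$, and every other non-leading gap has increased by an amount in $[0,B\eta]$. The state is therefore $(R+2B\eta)$-balanced at $a'$. Take $\rho$ to be the minimum of $pe^{-C/p}$ over the finitely many arcs. ∎
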